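# A Short Proof of the SOR Convergence Bound in the Positive Semidefinite Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a real symmetric positive semidefinite $n\times n$ matrix, scaled to have unit diagonal, and let $\kappa$ be the ratio of its largest and smallest nonzero eigenvalues. Dax showed that, for a suitable relaxation parameter, every eigenvalue $\eta\neq1$ of the SOR iteration matrix satisfies $|\eta|^2\le 1-1/(\kappa c)$, where $c=2+\log_2 n$. We give a short proof of this theorem, and of the underlying bound for every parameter in $(0,2)$. The proof rests on one induction, in which a sweep is cut into two shorter sweeps. It does not manipulate the triangular part of $G$ or its inverse, and it quotes no earlier result. The same induction applies to cyclic coordinate descent for convex functions with a Lipschitz gradient.

## 1. Introduction

We study the SOR method for a consistent linear system $Gx=b$, in which $G\in\mathbb{R}^{n\times n}$ is symmetric and positive semidefinite, with positive diagonal part $D$. Replacing $G$ by $D^{-1/2}GD^{-1/2}$ changes the iteration matrix only by a similarity. So, as in [2], we assume throughout that $G$ has unit diagonal. Write $G=I-L-L^T$, with $L$ strictly lower triangular. For a relaxation parameter $0<w<2$, each iteration multiplies the error by

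$$H_w=I-w(I-wL)^{-1}G. \tag{1}$$

This matrix fixes the null space of $G$, and the rate of convergence is governed by its remaining eigenvalues.

Let $\alpha$ and $\beta$ be the largest and the smallest nonzero eigenvalues of $G$. The unit diagonal forces $\alpha\ge1$. Put

$$\kappa=\frac{\alpha}{\beta},\qquad \tau=\frac2w-1,\qquad \gamma=\frac12\log_2(2n),\qquad c=1+2\gamma=2+\log_2n. \tag{2}$$

The main theorem of Dax [2] asserts that every eigenvalue $\eta\ne1$ of $H_w$ satisfies

$$|\eta|^2\le\varphi(w):=1-\frac{\tau\beta}{(1/w+\gamma\alpha)^2}, \tag{3}$$

and that

$$\varphi(w')\le1-\frac1{\kappa c}\qquad\text{for}\qquad w'=\frac1{1+\gamma\alpha}. \tag{4}$$

**Remark 1.** The numbers $\alpha$, $\beta$ and $\kappa$ always refer to the scaled matrix. The bound $1-1/(\kappa c)$ is asserted for $w'$, and therefore for an optimal parameter, but not for every $w$. The positive definite case is included.

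Bounds of this kind go back to Oswald [7], who treated definite matrices and showed that the logarithm cannot be avoided in the worst case. Oswald and Zhou [8, 9] covered semidefinite matrices. The shortest earlier proof known to us is the one in [9]. It combines a matrix identity involving $(I-wL)^{-1}$ with a separate theorem, imported from [7], which bounds the norm of $L$. The proof in [2] imports the same theorem and also passes through Kaczmarz's method and its symmetric version.

Here we work directly with the coordinate steps that make up an iteration. The two facts we need are immediate for a single step, and they are easily carried over when two runs of steps are joined. Section 2 gives this induction, and Section 3 deduces (3) and (4). Section 4 shows that the induction does not depend on linearity. Section 5 compares the argument with earlier ones and credits the ideas that it shares with them.

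## 2. Partial Sweeps and Their Energy

We work in $\mathbb{C}^n$, so that eigenvectors need no separate treatment, and we use the Euclidean norm. The *energy* of $x$ is $E(x)=x^*Gx\ge0$. For a set $J$ of indices, $x_J$ denotes $x$ with its entries outside $J$ set to zero.

To *relax* the index $i$ is to make the replacement

$$x\ \longleftarrow\ x-w\,(Gx)_i\,e_i, \tag{5}$$

where $e_i$ is the $i$th unit vector. Relaxing $1,\dots,n$ in turn takes $x$ to $H_wx$. This is the usual coordinate description of SOR, obtained by solving $(I-wL)d=wGx$ for $d=x-H_wx$ by forward substitution.

The next lemma says that a run of steps loses energy in proportion to its squared displacement, and that a small displacement is possible only if the initial residual is small on the indices visited.

**Lemma 2.** *Let $p\ge0$ be an integer, and let $J$ be a nonempty set of at most $2^p$ consecutive indices. Suppose that relaxing these indices in turn takes $x$ to $x-d$. Then*

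$$E(x)-E(x-d)=\tau\|d\|^2 \tag{6}$$

*and*

$$\|(Gx)_J\|\le\Big(\frac1w+\frac{p\alpha}2\Big)\|d\|. \tag{7}$$

*Proof.* We use induction on $p$. If $J=\{i\}$, then $d=\delta e_i$ with $(Gx)_i=\delta/w$. This gives (7), and since $G_{ii}=1$,

$$E(x)-E(x-d)=2\operatorname{Re}\big(\bar\delta\,(Gx)_i\big)-|\delta|^2=\tau|\delta|^2. \tag{8}$$

Otherwise $p\geq 1$, and we cut $J$ into a first part $J_1$ and a second part $J_2$, each nonempty with at most $2^{p-1}$ indices. The first part takes $x$ to $x-u$, and the second takes $x-u$ to $x-u-v$. The vectors $u$ and $v$ are supported on $J_1$ and $J_2$, so $\|d\|^2=\|u\|^2+\|v\|^2$. Hence (6) follows by adding its instances for the two parts. For (7), write

$$(Gx)_J=\Big[(Gx)_{J_1}+\big(G(x-u)\big)_{J_2}\Big]+(Gu)_{J_2}. \tag{9}$$

The two vectors in the bracket are orthogonal. By the induction hypothesis, the bracket therefore has norm at most $\big(1/w+(p-1)\alpha/2\big)\|d\|$. Since $u$ vanishes on $J_2$, and the eigenvalues of $G$ lie in $[0,\alpha]$, the last term satisfies

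$$\|(Gu)_{J_2}\|=\big\|\big(Gu-\tfrac\alpha2u\big)_{J_2}\big\|\le\tfrac\alpha2\|u\|\le\tfrac\alpha2\|d\|. \tag{10}$$

Adding the two bounds gives (7). □

## 3. Upper Bounds on the Convergence Factor

Applying the lemma to a full sweep gives the main theorem.

**Theorem 3.** *Let $G$ be real symmetric positive semidefinite with unit diagonal, and let $0<w<2$. Then*

$$E(H_wx)\le\varphi(w)E(x)\qquad\text{for all }x\in\mathbb{C}^n, \tag{11}$$

*and every eigenvalue $\eta\ne1$ of $H_w$ satisfies $|\eta|^2\le\varphi(w)$. In particular, for $w=w'$,*

$$|\eta|^2\le1-\frac1{\kappa c}. \tag{12}$$

*Proof.* Take $J=\{1,\dots,n\}$, $p=\lceil\log_2n\rceil\le2\gamma$ and $d=x-H_wx$. Every eigenvalue $\mu$ of $G$ satisfies $\beta\mu\le\mu^2$. Together with (7) and (6), this gives

$$\beta E(x)\le\|Gx\|^2\le(1/w+\gamma\alpha)^2\|d\|^2=\frac{(1/w+\gamma\alpha)^2}{\tau}\big(E(x)-E(H_wx)\big), \tag{13}$$

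which is (11).

If $H_wx=\eta x$ with $x\ne0$ and $\eta\ne1$, then $d\ne0$, so $E(x)>0$ by (6). Dividing (11) by $E(x)$ yields $|\eta|^2\le\varphi(w)$.

For $w=w'$, both $\tau$ and $1/w+\gamma\alpha$ equal $1+2\gamma\alpha$, which is at most $c\alpha$ because $\alpha\geq1$. Hence $\varphi(w')\le1-\beta/(c\alpha)$. □

This completes the proof of (3) and (4). Taking square roots in (12) also gives $|\eta|\le1-1/(2\kappa c)$.

The accompanying statements in [2], on the eigenvalue $1$ and on Kaczmarz's method, were not needed above. They now follow as consequences. Let $r$ be the rank of $G$, and write $G=AA^T$ with $A\in\mathbb{R}^{n\times r}$. The iteration matrix of Kaczmarz's method is $F_w=I-wA^T(I-wL)^{-1}A$.

**Corollary 4.** *Under the assumptions of Theorem 3,*

$$\rho(F_w)^2\le\rho(F_w^TF_w)\le\varphi(w)<1, \tag{14}$$

*where $\rho$ denotes the spectral radius. The spectrum of $H_w$ consists of the $r$ eigenvalues of $F_w$ and of $n-r$ eigenvalues equal to $1$. All Jordan blocks of the latter have size one.*

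*Proof.* By (1), $F_wA^T=A^TH_w$. Every $y\in\mathbb{C}^r$ has the form $A^Tx$, and then (11) reads $\|F_wy\|^2\le\varphi(w)\|y\|^2$. This proves (14). Since $\operatorname{Null}(A^T)=\operatorname{Null}(G)$, the matrix $F_w$ represents the action of $H_w$ on $\mathbb{C}^n/\operatorname{Null}(G)$. On $\operatorname{Null}(G)$ itself, $H_w$ is the identity. So the eigenvalue $1$ has algebraic multiplicity $n-r$, with $n-r$ independent eigenvectors. □

## 4. Nonquadratic Functions

The proof of Lemma 2 uses $G$ only in the scalar computation (8) and in the Lipschitz estimate (10). Both have counterparts for a convex function $f$ on $\mathbb{R}^n$, with the step (5) replaced by

$$x\ \longleftarrow\ x-w\,\partial_if(x)\,e_i. \tag{15}$$

We quote one standard fact [5, Theorem 2.1.5]. If $f$ is convex and $\nabla f$ is $\alpha$-Lipschitz, then $g=\nabla f(x)-\nabla f(x-u)$ satisfies

$$\|g\|^2\le\alpha\,g^Tu\qquad\text{for all }x,u\in\mathbb{R}^n. \tag{16}$$

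**Theorem 5.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable. Assume that $\nabla f$ is $\alpha$-Lipschitz, with $\alpha\ge1$, and that each $\partial_if$ is $1$-Lipschitz in the $i$th variable. Let $0<w<2$, and suppose that the steps (15) for $i=1,\dots,n$ take $x$ to $y$. Then*

$$f(x)-f(y)\ge\frac{\tau\,\|\nabla f(x)\|^2}{2(1/w+\gamma\alpha)^2}. \tag{17}$$

*For $w=w'$, the right side is at least $\|\nabla f(x)\|^2/(2c\alpha)$.*

*Proof.* Repeat the proof of Lemma 2 with $2f$ in place of $E$, with $\nabla f(x)$ in place of $Gx$, and with "$\ge$" in (6). For a single step with $\delta=w\,\partial_if(x)$, the assumption on $\partial_if$ gives

$$2f(x)-2f(x-\delta e_i)\ge2\delta\,\partial_if(x)-\delta^2=\tau\delta^2, \tag{18}$$

which replaces (8). In (9), the vector $Gu$ becomes $g=\nabla f(x)-\nabla f(x-u)$. Inequality (16) is equivalent to $\|g-\frac\alpha2u\|\le\frac\alpha2\|u\|$, so (10) remains valid. For a full sweep we obtain

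$$2f(x)-2f(y)\ge\tau\|x-y\|^2,\qquad \|\nabla f(x)\|\le(1/w+\gamma\alpha)\|x-y\|. \tag{19}$$

These give (17). The case $w=w'$ is evaluated as in Theorem 3. □

Thus, with $w=w'$, the decrease guaranteed for one sweep is within the factor $c$ of the usual guarantee $\|\nabla f(x)\|^2/(2\alpha)$ for one gradient step.

## 5. Concluding Remarks

The bounds in Section 3 are not new, and the closest earlier proof is that of Oswald and Zhou [9, Theorem 1 and the proof of Theorem 4(b)], which follows [7]. They expand $E(H_wx)$ as a matrix expression to obtain

$$E(H_wx)=E(x)-w(2-w)\,\|(I-wL)^{-1}Gx\|^2. \tag{20}$$

They then bound the last term from below by means of $\|I-wL\|$, and invoke Oswald's inequality $\|L\|\le\frac12\lfloor\log_2(2n)\rfloor\alpha$, which requires an induction of its own. Lemma 2 replaces these three steps with one induction whose base case is a scalar computation. Nothing is lost in the constant, since $\lceil\log_2n\rceil\le\lfloor\log_2(2n)\rfloor$. In comparison with [2], the proof of Theorem 3 also dispenses with the factorization of $G$, the transfer of eigenvalues between iteration matrices, the symmetric iterations, and the appeal to semiconvergence.

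The ingredients are classical. The energy identity goes back at least to Ostrowski [6], and pairing a descent estimate with a residual estimate is standard for coordinate descent [1]. Repeated halving is the Rademacher–Menshov device. Logarithmic bounds for triangular parts are due to Kwapień and Pełczyński [4], Kahan [3] and Oswald [7], and for a full sweep (7) is equivalent to a bound of this type for $\|I/w-L\|$. The logarithm therefore has the same origin here as in those works. The simplification is to halve the sweep itself, so that one argument yields both estimates and the triangular matrix drops out.

Theorem 5 illustrates the difference. The matrix proof needs a fixed Hessian to truncate. Sun and Hong [10] used triangular truncation to obtain logarithmic bounds for cyclic coordinate descent on quadratics, and they asked whether the larger gap to gradient descent in their general convex bound is artificial. For the decrease per sweep in the smooth unconstrained setting, (17) shows that this gap is at most logarithmic. We have not seen this extension elsewhere.

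Finally, we have not pursued refinements in which the rank of $G$ replaces $n$, or in which the ordering of the equations is taken into account. For these, see [8, 9] and the recent work of Yu and Diakonikolas [11].
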